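# VARIABLE KERNEL ESTIMATES: TUNING TO THE IDEAL ERROR FOR ALL DENSITIES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Devroye and Lugosi showed that no data-based variable bandwidth has an expected L1 error within a constant factor of that of the best bandwidth function. Their proof uses large bandwidths at which the bias happens to return to zero. We charge each bandwidth with the largest bias among all smaller ones, as in the ideal risk of Lepski, Mammen and Spokoiny, and otherwise leave it free at every point. The known oracle inequalities for this benchmark lose a logarithmic factor, and at a single point the loss is unavoidable. We prove that in L1 it can be avoided. For the uniform kernel, there is a data-based bandwidth function whose expected L1 error is at most a universal constant times the ideal error, for every density on the line and every sample size. Among the usual compactly supported kernels, this holds if and only if the kernel jumps at the ends of its support. For a continuous kernel such as Epanechnikov's, every density estimate loses a factor of order at least $(\log n)^{2/5}$.

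KEYWORDS AND PHRASES. Density estimation, variable kernel estimate, ideal spatial adaptation, oracle inequality, minimum distance estimate, lower bounds.

MATHEMATICS SUBJECT CLASSIFICATIONS: Primary 62G07.

## 1. Introduction.

Let $X_1,\dots,X_n$ be independent observations with an unknown density $f$ on the real line. Given a kernel $K$, put $K_t(x)=K(x/t)/t$. Each measurable function $h:\mathbb R\to(0,\infty)$ defines a variable kernel estimate and an expected error,
$$f_{n,h(x)}(x)=\frac1n\sum_{i=1}^nK_{h(x)}(x-X_i),\qquad R_n(h)=\mathbf E\int|f_{n,h(x)}(x)-f(x)|\,dx .$$
A constant bandwidth can be selected from the data so that, for every $f$, the error is asymptotically at most three times that of the best constant (Devroye and Lugosi, 1996, 1997). Bandwidths with $k$ constant pieces can be selected at an additive cost of order $\sqrt{k\log n/n}$ (Devroye, Lugosi and Udina, 1998). For arbitrary functions $h$, Devroye and Lugosi (2000) proved that every selector exceeds $\inf_hR_n(h)$ by a factor of order at least $n^{1/10}$ on some density.

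Their argument rests on the zero-bias bandwidths of Sain and Scott (2002). As $t$ grows, the bias $f*K_t(x)-f(x)$ may become large and later change sign, and someone who knows $f$ can pick the zero. This leaves open whether one can match the gains for which variable bandwidths were invented, namely those that come from smoothing more where $f$ is regular.

There is a classical benchmark for that question. Following Lepski, Mammen and Spokoiny (1997), replace the bias by its running maximum:
$$\Delta(x,h)=\sup_{0<t\le h}|f*K_t(x)-f(x)|,\qquad \Delta(h)=\int\Delta(x,h(x))\,dx .$$
The *ideal error* is
$$R_n^*(f)=\inf_{h:\mathbb R\to(0,\infty)}\big(R_n(h)+\Delta(h)\big).$$
Only measurability is required of $h$. The bandwidth is still chosen separately at each $x$ with full knowledge of $f$, in the spirit of the ideal spatial adaptation of Donoho and Johnstone (1994).

Pointwise oracle inequalities for this benchmark and its close relatives were obtained by Lepski, Mammen and Spokoiny (1997) in white noise, and by Gach, Nickl and Spokoiny (2013), Goldenshluger and Lepski (2014) and Duval and Schmisser (2024) for densities. All have a logarithmic factor in the stochastic term. At a single point, such a factor is necessary (Lepski, 1990; Brown and Low, 1996). It can be removed from many worst-case rates over smoothness classes when the loss is integrated (Lepski, Mammen and Spokoiny, 1997; Hall, Kerkyacharian and Picard, 1998; Cai and Low, 2005), and Lepski (2015) gives global oracle inequalities for restricted families of bandwidth functions. To our knowledge, no earlier result bounds the error by a constant times the ideal error of each individual density.

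We show that for the uniform kernel of Rosenblatt (1956), there is a data-based bandwidth $H(x)=H(x;X_1,\dots,X_n)$ such that
$$\sup_{n\ge1}\ \sup_f\ \frac{\mathbf E\int|f_{n,H(x)}(x)-f(x)|\,dx}{R_n^*(f)}<\infty .$$
The supremum is over all densities, with no condition on smoothness, boundedness or tails. We also determine the kernels for which this is true. Call $K$ *standard* if it is an even density that vanishes off $[-1,1]$ and is nonincreasing and Lipschitz on $[0,1]$. For a standard kernel, the ratio can be kept bounded if and only if $K(1)>0$ (Theorems 1 and 2). Finally, the running maximum is needed in full. If it is taken only over $\theta h\le t\le h$, for any fixed $\theta>0$, the ratio grows at least like $\sqrt n$ (Theorem 3).

The role of the jump can be described informally. The logarithm in pointwise adaptation is the cost of locating a small feature of $f$. When the edge of a discontinuous kernel cuts through a feature at distance $t$ from $x$, it produces a bias of order $1/t$ at $x$. The integral of $1/t$ is a logarithm, so the ideal error already contains the cost of the search. For a Lipschitz kernel the bias can be of order $1/t^2$, and the cost is missing. Most of our work goes into making this accounting valid for arbitrary configurations of features at all scales.

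## 2. The main result.

THEOREM 1. *Let $K$ be a standard kernel with $K(1)>0$. There is a constant $C$ depending only on $K$, and for each $n$ a measurable $H:\mathbb R^{n+1}\to(0,\infty)$, such that for every density $f$,*
$$\mathbf E\int|f_{n,H(x)}(x)-f(x)|\,dx\le C\,R_n^*(f).$$

Lemmas 1–5 show that $f$ is close to a sum of affine pieces whose positions are cheap to describe. Lemmas 6 and 7 construct a pilot estimate that competes with all such sums. The bandwidth is then fitted to the pilot.

Throughout the section, $\kappa=K(1)$, $L$ is the Lipschitz constant of $K$ on $[0,1]$, and $C,c$ are positive constants that depend only on $K$ and may change from line to line. We write $\mu$ for the measure with density $f$, $\mu_n$ for the empirical measure, and $|A|$ for Lebesgue measure. Fix a bandwidth function $h$. Where $f(x)>0$, define
$$\psi(x)=\frac{\Delta(x,h(x))}{f(x)}+\min\Big(1,\frac1{\sqrt{nh(x)f(x)}}\Big).$$
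It follows from the definition that if $\psi(x)\le\varepsilon<1$, then
$$|f*K_t(x)-f(x)|\le\varepsilon f(x)\qquad\text{whenever }\ 0<tf(x)\le\frac1{n\varepsilon^2}.\tag{1}$$

LEMMA 1. *We have $n^{-1/2}+\int\psi\,d\mu\le C\,(R_n(h)+\Delta(h))$.*

PROOF. Fix $x$ with $f(x)>0$ and drop it from the notation. Put
$$r=\mathbf E|f_{n,h}-f|,\qquad \rho=\min\big(f,\sqrt{f/(nh)}\big),\qquad p=\mu[x-h,x+h],$$
so that $\psi f=\Delta+\rho$. If $\Delta>f/2$, then $\rho\le f\le2\Delta$.

Suppose that $\Delta\le f/2$. The variables $Y_i=K((x-X_i)/h)$ then satisfy $hf/2\le\mathbf EY_1\le3hf/2$ and $\kappa p\le \mathbf EY_1\le K(0)$. By the Cauchy–Schwarz inequality, their variance $V$ is at least $(1-p)\mathbf EY_1^2\ge(1-p)\kappa hf/2$. For $S=\sum_i(Y_i-\mathbf EY_i)$, Hölder's inequality gives
$$2nh\,r\ge\mathbf E|S|\ge\frac{(\mathbf ES^2)^{3/2}}{(\mathbf ES^4)^{1/2}}\ge\frac{nV}{\sqrt{3nV+K(0)^2}} .$$
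If $p\le15/16$, this yields $r\ge c\rho$, and $\rho\ge cf/\sqrt n$ because $hf\le2K(0)$. If $p>15/16$, then $hf\ge c$ and $\rho\le Cf/\sqrt n$. Collecting the cases, we have
$$\int\psi\,d\mu\le C\big(R_n(h)+\Delta(h)+n^{-1/2}\big),$$
and $f\le C\sqrt n\,(r+\Delta)$ wherever $p\le15/16$.

It remains to bound $n^{-1/2}$. Let $2t$ be the distance between quantiles of $\mu$ of orders $1/16$ and $15/16$. At frequency $1/(2t)$, the characteristic function of $\mu$ has modulus at least $\frac78\cos\frac12-\frac18>\frac12$. Therefore
$$\int(f-f*K_t)_+=\frac12\int|f-f*K_t|\ge\frac14\int K(s)\big(1-\cos(s/2)\big)\,ds=c .$$
Where $h(x)\ge t$, the integrand on the left is at most $\Delta$. Where $h(x)<t$, we have $p\le15/16$, and the integrand is at most $f\le C\sqrt n(r+\Delta)$. Hence $R_n(h)+\Delta(h)\ge c/\sqrt n$. □

The next lemma contains the essential use of the jump. It turns information on symmetric averages at most centers into information on all intervals. Results of this type, in qualitative form, go back to Marcinkiewicz and Zygmund (1936). Put $k(s)=K(s)-2K(2s)$.

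LEMMA 2. *There are $\delta_0>0$ and $C_0<\infty$, depending only on $K$, with the following property. Let $u$ be integrable on a compact interval $V$, and let $E\subset V$ satisfy $|V\setminus E|\le\delta_0|V|$. Suppose that*
$$\Big|\int k\Big(\frac{z-y}t\Big)u(z)\,dz\Big|\le\beta\qquad\text{whenever }y\in E\text{ and }[y-t,y+t]\subset V .$$
*Then there is an affine function $\ell$ with $|\int_A(u-\ell)|\le C_0\beta$ for all intervals $A\subset V$.*

PROOF. By a change of variables, we may take $V=[-1,1]$. Let $U$ be a primitive of $u$, and let $\lambda=-dk$. This is a finite signed measure on $[-1,1]$ with atoms $\pm\kappa$ at $\pm1$. Integration by parts turns the integral in the hypothesis into
$$\Theta U(y,t)=\int U(y+ts)\,\lambda(ds).$$
Since $k$ is even and $\int k=0$, the operator $\Theta$ annihilates polynomials of degree at most two. It suffices to show that $U$ is within $C\beta$ of such a polynomial in the supremum norm.

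Suppose that this fails for all choices of the constants. After subtracting best approximations and normalizing, we obtain continuous functions $U_i$ with $\|U_i\|_\infty=1$, at distance one from the quadratics, and sets $E_i$ with $|V\setminus E_i|\to0$, such that $|\Theta U_i(y,t)|\le\beta_i\to0$ for $y\in E_i$ and all admissible $t$.

For $a\in[0,1]$ and $t\in[1/4,1/2]$, the window $[a-2t,a]$ lies in $V$, and
$$\Theta U_i(a-t,t)=\kappa U_i(a)+\int_{[-1,1)}U_i\big(a-t(1-s)\big)\,\lambda(ds).$$
Average over $t\in[1/4,1/2]$. The left side is bounded, and is at most $\beta_i$ in absolute value when $a-t\in E_i$. Its average therefore tends to zero uniformly in $a$. For each $s<1$, the variable $t(1-s)$ has a density on $[0,1]$. So the average of the last term is $\int_0^1U_i(a-z)G(z)\,dz$ for a fixed integrable function $G$. By the continuity of translation in L1, these functions of $a$ are equicontinuous. As $\kappa>0$, a subsequence of $U_i$ converges uniformly on $[0,1]$. The atom at $-1$ gives the same conclusion on $[-1,0]$.

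The limit $U$ is continuous and at distance one from the quadratics. Approximating $y$ by points of $E_i$, we get $\Theta U(y,t)=0$ for all windows inside $(-1,1)$. Any mollification $\tilde U$ of $U$ has this property on a slightly smaller interval. But as $t\to0$,
$$\Theta\tilde U(y,t)=\tfrac38\,t^3\,\tilde U'''(y)\int s^2K(s)\,ds+o(t^3).$$
Thus every $\tilde U$ is quadratic, and so is $U$, a contradiction. □

We now introduce a tree of intervals. Let $M$ be a constant with
$$M^{-1/2}\le\min\Big(\frac1{100},\frac1{16K(0)},\frac1{4A_0}\Big),$$
where $A_0$ is the universal constant in (9) below. Until the end of Lemma 7 we assume that $n\ge M$, and we let $D$ be the largest integer with $2^D\le n/M$.

For $0\le j\le D$, the smallest quantiles of $f$ of orders $i2^{-j}$, $0<i<2^j$, cut the line into $2^j$ half-open intervals. These are the *cells* of $f$ of depth $j$. They form a binary tree with root $\mathbb R$. For a cell $I$ of depth $j$, set
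$$m(I)=2^{-j},\qquad w(I)=w_j=\sqrt{2^{-j}/n},\qquad\sigma(I)=\sigma_j=\sqrt{2^j/n}.$$
Thus $m$ is the mass of the cell, $w$ is the size of the sampling error of that mass, and $\sigma=w/m$ is the relative error. Note that $(2M)^{-1/2}\le\sigma_D\le M^{-1/2}$ and $\sum_jw_j\le4/\sqrt n$.

Fix an integer $\Lambda>8/\kappa$. A cell is *inner* if it has at least $\Lambda$ cells of its own depth on each side, and *outer* otherwise. Subcells of inner cells are inner. For an inner cell $I$, let $I^+$ be the union of $I$ and its two neighbors, and let $I^*$ be the union of $I$ and the $\Lambda$ nearest cells on each side. Put
$$d(I)=\inf_{\ell\text{ affine}}\ \sup_{\text{intervals }A\subset I^+}\Big|\int_A(f-\ell)\Big| .$$
A cell is *flat* if it is inner and $d(I)<w(I)$. All other cells are *rough*. For any cell $J$, define
$$a(J)=\max\{w(I):I\subset J,\ I\text{ rough}\},\qquad v(J)=a(J)/m(J),$$
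with $\max\emptyset=0$. Then $v(J)\le\sigma(J)$. If $J$ is inner, then also $a(J)\le d(J)$, because $I\subset J$ implies $I^+\subset J^+$.

The next lemma says that a rough cell raises the ideal error near each of its inner ancestors.

LEMMA 3. *There is $\eta>0$, depending only on $K$, such that for every inner cell $J$ with $a(J)>0$,*
$$\mu\{x\in J^*:\psi(x)>\eta v(J)\}\ge\eta\,m(J).$$

PROOF. The constants $C$ in this proof do not depend on $\eta$, which will be taken small. Put $m=m(J)$, $\varepsilon=\eta v(J)\le\eta$, and $E=\{f>0,\ \psi\le\varepsilon\}$. Assume that $\mu(J^*\setminus E)<\eta m$. The function
$$\Phi(x,t)=\int K\big((z-x)/t\big)f(z)\,dz$$
is nondecreasing in $t$. Since $\varepsilon\le\eta\sigma(J)$, (1) gives
$$|\Phi(x,t)-tf(x)|\le\varepsilon tf(x)\qquad\text{if }x\in E\text{ and }tf(x)\le m/\eta^2.\tag{2}$$
Pick $x_0\in J\cap E$, and set $f_0=f(x_0)$, $T=4m/f_0$ and $V=[x_0-T,x_0+T]$. Then $\mu(V)\le\Phi(x_0,T)/\kappa\le8m/\kappa<\Lambda m$, so $V\subset J^*$.

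We first show that $f$ is nearly constant on $V\cap E$. If $|x-y|\le T$ and $|z-y|\le t$, then
$$\frac{|z-x|}{t+T}\le\min\Big(1,\frac{|z-y|}t+\frac Tt\Big).$$
On $[0,1]$, the kernel is nonincreasing, Lipschitz and at least $\kappa$. Consequently
$$\Phi(y,t)\le\Big(1+\frac{LT}{\kappa t}\Big)\Phi(x,t+T).\tag{3}$$
Take $y\in V\cap E$, $x=x_0$ and $t=T/\eta$. By (2) and (3),
$$\Phi(y,t)\le(1+C\eta)\,tf_0=(1+C\eta)\,4m/\eta .$$
If $tf(y)>m/\eta^2$, then (2) and monotonicity would give $\Phi(y,t)\ge(1-\eta)m/\eta^2$, which is impossible for small $\eta$. So (2) applies at $(y,t)$, and $f(y)\le(1+C\eta)f_0$. Now (2) applies at $(y,t+T)$ as well, and we may exchange the roles of $x_0$ and $y$ in (3). We conclude that
$$|f(y)-f_0|\le C\eta f_0\qquad(y\in V\cap E).$$

Next, split the integral $\Phi(x_0,T)$ over $E$ and its complement:
$$(1-\eta)Tf_0\le\Phi(x_0,T)\le(1+C\eta)f_0\big(T-\kappa|V\setminus E|\big)+K(0)\eta m .$$
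It follows that $|V\setminus E|\le C\eta T$. Each half of $V$ therefore has mass at least $(1-C\eta)4m>2m$, so that $J^+\subset V$.

Finally, for $y\in V\cap E$ and $t\le T$, (2) gives
$$|\Phi(y,t)-2\Phi(y,t/2)|\le2\varepsilon tf(y)\le16\varepsilon m=16\eta\,a(J).$$
For small $\eta$, Lemma 2 applies and yields $d(J)\le16C_0\eta\,a(J)<a(J)$. This contradicts $a(J)\le d(J)$. □

The sets $J^*$ overlap heavily across depths, so these lower bounds cannot simply be added. Nevertheless, the overlap costs only a constant factor.

LEMMA 4. *Summing over all cells, $\sum_Ja(J)\le C\big(n^{-1/2}+\int\psi\,d\mu\big)$.*

PROOF. Let $\gamma(x)=\max_{J\ni x}v(J)$. We first bound $\int\gamma\,d\mu$. There are at most $2\Lambda$ outer cells at each depth, and together they contribute at most $2\Lambda\sum_jw_j\le C/\sqrt n$. For $y>0$, consider the intervals $J^*$ with $J$ inner and $v(J)>y$. A minimal subfamily with the same union covers no point more than twice. By Lemma 3, this union has mass at most $C\mu\{\psi>\eta y\}$. Integration over $y$ gives
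$$\int\gamma\,d\mu\le C\Big(n^{-1/2}+\int\psi\,d\mu\Big).$$

It remains to prove that $\sum_Ja(J)\le11\int\gamma\,d\mu$. Call $J$ *saturated* if $\sigma(J)\le2\max_{J'\supset J}v(J')$. The saturated cells containing $x$ have $\sigma(J)\le2\gamma(x)$, and $\sigma$ is geometric in the depth. Hence
$$\sum_{J\text{ saturated}}a(J)\le\int\sum_{J\ni x,\ J\text{ saturated}}\sigma(J)\,\mu(dx)\le7\int\gamma\,d\mu .$$
Call $J$ a *record* if $v(J)\ge2v(J')$ for every strict ancestor $J'$. Along the records containing $x$, the value of $v$ at least doubles. Hence
$$\sum_{J\text{ record}}a(J)=\int\sum_{J\ni x,\ J\text{ record}}v(J)\,\mu(dx)\le2\int\gamma\,d\mu .$$

If $a(J)>0$, let the *source* of $J$ be the leftmost of the rough subcells of $J$ of least depth. The cells with a given source $I$ form a chain of consecutive ancestors ending in $I$, and $a=w(I)$ on this chain. Suppose that the chain has an unsaturated cell. Let $J_0$ be the largest one, and write the chain from there on as $J_0\supset J_1\supset\dots\supset J_q=I$. Then
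$$v(J_i)=2^{\,i-q/2}\sigma(J_0).$$
For $i\ge q/2$, this is at least $\sigma(J_0)$, which exceeds $2v(J')$ for every $J'\supset J_0$. It is also at least $2v(J_{i'})$ for $i'<i$. So these $J_i$ are records, and there are at least $(q+1)/2$ of them. On each chain, the unsaturated cells are thus at most twice as numerous as the records. Their total contribution is at most $4\int\gamma\,d\mu$. □

A *candidate* consists of a density $\varphi$, a set $\mathcal I$ of bounded cells of $\varphi$, and a function $g$ that is a sum over $I\in\mathcal I$ of an affine function times $1_I$. The members of $\mathcal I$ may be nested. Let $T_j$ be the number of cells of $\varphi$ that contain a member of $\mathcal I$ of depth $j$. The *cost* of the candidate is
$$\pi=\int|\varphi-g|+\sum_{j=0}^Dw_jT_j .$$
Penalties based on the size of a tree are common in model selection; see, for instance, Birgé and Massart (2000) for the use of coding to remove logarithms. Here each depth has its own tree, and all nodes of that tree are priced at the noise level of its leaves.

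LEMMA 5. *There is a candidate with $\varphi=f$ and $\pi\le C\big(n^{-1/2}+\int\psi\,d\mu\big)$.*

PROOF. For each flat cell $I$, choose an affine $\ell_I$ with $|\int_A(f-\ell_I)|\le w(I)\le m(I)/100$ for all intervals $A\subset I^+$.

We claim that $\ell_I>0$ on $I$ and that $\sup_{I^+}\ell_I\le2\inf_I\ell_I$. This is clear if the slope $s$ is zero. By symmetry, let $s>0$. Let $x_1$ be the left end of $I$ and $x_2$ the right end of $I^+$. Integrating $\ell_I$ over the left neighbor shows that $\ell_I(x_1)>0$ and $\ell_I(x_1)^2\ge2s\cdot0.99\,m(I)$. Integrating over $[x_1,x_2]$ gives
$$\ell_I(x_2)^2-\ell_I(x_1)^2\le2s\cdot2.01\,m(I)\le3\ell_I(x_1)^2,$$
which proves the claim.

It follows that for $x\in I$, both neighbors of $I$ are longer than $m(I)/(3\ell_I(x))$. The level sets of $K$ are intervals, and $\ell_I*K_t=\ell_I$. Therefore
$$|f*K_t(x)-\ell_I(x)|\le\frac{K(0)w(I)}t\qquad\text{for }x\in I,\quad t\le\frac{m(I)}{3\ell_I(x)} .\tag{4}$$
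Suppose that $I$ and its parent $I'$ are flat, and let $x\in I$. Put $\bar\ell=\max(\ell_I(x),\ell_{I'}(x))$, and apply (4) to both cells with $t=m(I)/(3\bar\ell)$. We get $|\ell_I(x)-\ell_{I'}(x)|\le8K(0)\sigma(I)\bar\ell$, where $8K(0)\sigma(I)\le1/2$. Taking logarithms and summing a geometric series, we find that
$$|\log\ell_I(x)-\log\ell_J(x)|\le C\sigma(J)\qquad(x\in J\subset I),\tag{5}$$
provided that $I$, $J$ and all cells between them are flat.

Let $\mathcal L$ be the set of flat cells with a rough parent. The *holes* of $I\in\mathcal L$ are its maximal rough subcells. Let $G_I$ be $I$ with its holes removed. Since the root is rough, the sets $G_I$ and the rough cells of depth $D$ partition the line. A rough cell is a hole of at most one $I$. Define
$$g=\sum_{I\in\mathcal L}\ell_I1_{G_I}=\sum_{I\in\mathcal L}\Big(\ell_I1_I-\sum_{J\text{ hole of }I}\ell_I1_J\Big),$$
and let $\mathcal I$ consist of $\mathcal L$ and all holes. Write $W=\sum_Ja(J)$. Rough cells have $a=w$, and every member of $\mathcal I$ is rough or has a rough parent. Hence $\sum_{I\in\mathcal I}w(I)\le3W$.

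We next show that for $x\in G_I$ with $f(x)>0$,
$$f(x)-g(x)\le C\big(\psi(x)+\sigma(I)\big)f(x).\tag{6}$$
If $\psi(x)>\sigma_D$, this holds because $g\ge0$ and $\sigma_D\ge(2M)^{-1/2}$. Otherwise, let $J$ be the largest cell with $x\in J\subset I$ and $\sigma(J)\ge\psi(x)$. Then $\sigma(J)\le\sigma(I)+\sqrt2\,\psi(x)$, and all cells from $J$ to $I$ are flat. If $\ell_J(x)<f(x)$, apply (1) with $\varepsilon=\sigma(J)$ and (4) for $J$, both at $t=m(J)/(3f(x))$. This gives $f(x)-\ell_J(x)\le C\sigma(J)f(x)$, an inequality that is trivial if $\ell_J(x)\ge f(x)$. By (5), $g(x)\ge e^{-C\sigma(J)}\ell_J(x)$, and (6) follows.

A rough cell of depth $D$ has mass at most $\sqrt{2M}\,w_D$. Together with (6), this shows that
$$\int(f-g)_+\le C\Big(\int\psi\,d\mu+W\Big).\tag{7}$$
To control the other sign, we bound the total mass of $g$. Let $J$ be a hole of $I$, with parent $J'$. All cells from $J'$ to $I$ are flat, so by (5),
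$$\Big|\int_J(\ell_I-f)\Big|\le w(J')+C\sigma(J')\int_J\ell_{J'}\le Cw(J).$$
Also $|\int_I(\ell_I-f)|\le w(I)$. Summation gives $\int(g-f)\le\sum_{I\in\mathcal L}\int_{G_I}(\ell_I-f)\le CW$. Since $|f-g|=2(f-g)_++(g-f)$, the bound (7) holds for $\int|f-g|$ too.

Finally, consider $\sum_jw_jT_j$. The members of $\mathcal I$, counted at their own depths, contribute at most $3W$. If a cell $J$ strictly contains a member of depth $j$, then it contains a rough cell of depth $j$ or $j-1$, so $w_j\le a(J)$. For fixed $J$, these $w_j$ sum to at most $4a(J)$. Thus $\sum_jw_jT_j\le7W$, and Lemma 4 completes the proof. □

We turn to the statistical part. Put $\nu=\mu_n-\mu$, and let $\tau_j(S)$ be the number of cells of $f$ of depth at most $j$ that meet the set $S$.

LEMMA 6. *There is a universal constant $C_1$ such that, for each $j\le D$, there is a random variable $\xi_j\ge0$ with $\mathbf E\xi_j\le1$ for which*
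$$|\nu(S)|\le C_1w_j\big(N+\tau_j(S)+\xi_j\big)$$
*simultaneously for all $N$ and all unions $S$ of at most $N$ intervals.*

PROOF. All constants in this proof are universal. We use the following standard fact (Devroye and Lugosi, 2001, Chapters 2–4). For a sample of size $Z$ and a class of sets of Vapnik–Chervonenkis dimension $V\ge1$, the largest deviation of the empirical measure exceeds $C\sqrt{(V+y)/Z}$ with probability at most $e^{-y}$. Unions of at most $N$ intervals have $V=2N$.

Fix a subtree with $\tau$ nodes that contains the root. Let $U$ be the union of its cells of depth $j$, and let $Z$ be the number of observations in $U$. Apply the above fact conditionally on $Z$, and apply Bernstein's inequality to $Z$. With probability at least $1-3e^{-y}$, we have $|Z-n\mu(U)|\le\sqrt{2yn\mu(U)}+y$ and, for all unions $S\subset U$ of at most $N$ intervals,
$$n|\nu(S)|\le C\sqrt{(N+y)Z}+|Z-n\mu(U)|\le C\Big(\sqrt{(N+y)n\mu(U)}+N+y\Big).$$
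Since $\mu(U)\le\tau2^{-j}$ and $1/n\le w_j$, this implies $|\nu(S)|\le Cw_j(N+\tau+y)$.

There are at most $4^\tau$ such subtrees. Take $y=3\tau+N+z$, and sum over all subtrees and all $N\ge1$. The total probability of failure is at most $e^{-z}$. For nonempty $S$, the cells counted by $\tau_j(S)$ form one of these subtrees, and $S\subset U$. So the smallest $\xi_j\ge0$ for which the assertion holds satisfies $\mathbf P\{\xi_j>z\}\le e^{-z}$. □

The pilot is a penalized minimum distance estimate. It is built from the comparison sets of Yatracos (1985), as in Devroye and Lugosi (2001) and Baraud (2021).

LEMMA 7. *There is an estimate $g_n$ such that for every density $f$ and every candidate,*
$$\mathbf E\int|g_n-f|\le C\Big(\int|f-g|+\pi+n^{-1/2}\Big).$$

PROOF. Take two candidates, and mark the second with primes. Let $N_j$ be the total number of members of depth $j$ in $\mathcal I$ and $\mathcal I'$, and let $U_j$ be their union. Let $g_{(j)}$ and $g'_{(j)}$ be the sums of the terms of depth at most $j$, and put $S_j=\{g_{(j)}>g'_{(j)}\}$ and $S_{-1}=\emptyset$. The sets $S_j$ and $S_{j-1}$ agree outside $U_j$, so
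$$\nu\{g>g'\}=\sum_{j=0}^D\big(\nu(S_j\cap U_j)-\nu(S_{j-1}\cap U_j)\big).\tag{8}$$
Between consecutive endpoints of members of depth at most $j$, all functions involved in the $j$-th term are affine. Both sets in that term are therefore unions of at most $2\sum_{i\le j}N_i$ intervals. Moreover,
$$\sum_jw_j\sum_{i\le j}N_i\le4\sum_iw_iN_i\le4\sum_iw_i(T_i+T_i').$$

An interval $A$ meets at most $2+2^i\mu(A)$ cells of $f$ of depth $i$. Hence any $q$ cells of $\varphi$ of depth $i$ together meet at most $3q+2^i\int|f-\varphi|$ of them. Summing over $i\le j$ gives
$$\tau_j(U_j)\le3(T_j+T_j')+2^{j+1}\Big(\int|f-\varphi|+\int|f-\varphi'|\Big).$$
Note that $\sum_j2^jw_j=\sum_j\sigma_j\le4\sigma_D$. Apply Lemma 6 to (8), and to the same identity for $\{g'>g\}$. With $s=\operatorname{sign}(g-g')$, we obtain
$$\Big|\int s\,d\nu\Big|\le A_0\sum_jw_j(T_j+T_j')+A_0\sigma_D\Big(\int|f-\varphi|+\int|f-\varphi'|\Big)+\xi .\tag{9}$$
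Here $A_0\ge1$ is universal and $\xi=A_0\sum_jw_j\xi_j$. The variable $\xi$ does not depend on the candidates, and $\mathbf E\xi\le4A_0/\sqrt n$. By the choice of $M$, we have $A_0\sigma_D\le1/4$. The triangle inequality turns (9) into
$$\Big|\int s\,d\nu\Big|\le A_0(\pi+\pi')+\frac12\int|f-g|+\frac14\int|g-g'|+\xi .\tag{10}$$

The pairs $(g,\pi)$ lie in the separable space $L_1\times\mathbb R$. Fix a countable family of candidates whose pairs are dense among all such pairs. It suffices to prove the lemma for this family. Give each of its members the score
$$\Gamma=A_0\pi+\sup\Big\{\int sg-\int s\,d\mu_n-\frac14\int|g-g'|-A_0\pi'\Big\},$$
where the supremum is over the second candidate in the family. By (10),
$$\Gamma\le\frac32\int|f-g|+2A_0\pi+\xi .$$
Using each of two candidates in the supremum for the other, we also get
$$\Gamma+\Gamma'\ge\frac12\int|g-g'| .$$
In particular, all scores are nonnegative. Let $g_n$ be the function of the first candidate whose score is within $n^{-1/2}$ of the infimum. For every member of the family, $\int|g_n-g|\le4\Gamma+2n^{-1/2}$, and so
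$$\int|g_n-f|\le7\int|f-g|+8A_0\pi+4\xi+2n^{-1/2}.$$
Take expectations. □

PROOF OF THEOREM 1. For $n\ge M$, Lemmas 1, 5 and 7 give
$$\mathbf E\int|g_n-f|\le C\big(R_n(h)+\Delta(h)\big)$$
for every $h$. For $n<M$, Lemma 1 gives the same bound with $g_n=0$.

Enumerate the positive rationals, and let $H(x)$ be the first one for which
$$|f_{n,H(x)}(x)-g_n(x)|\le\inf_{t>0}|f_{n,t}(x)-g_n(x)|+n^{-1/2}e^{-|x|}.$$
Since $f_{n,t}(x)$ is right-continuous in $t$, the infimum may be restricted to the rationals. So $H$ exists and is measurable. For every $h$, the triangle inequality gives
$$\mathbf E\int|f_{n,H(x)}(x)-f(x)|\,dx\le R_n(h)+2\,\mathbf E\int|g_n-f|+2n^{-1/2}.\tag{11}$$
By Lemma 1 again, the right side is at most $C(R_n(h)+\Delta(h))$. Take the infimum over $h$. □

## 3. Bad densities for continuous kernels.

We now show that the condition $K(1)>0$ is necessary. The result covers the Epanechnikov, triangular and biweight kernels. It applies to all density estimates, whether or not they have kernel form.

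THEOREM 2. *Let $K$ be a standard kernel with $K(1)=0$. Let $\mathcal F$ be the class of piecewise constant densities on $[0,1]$ with values in $[1/2,3/2]$. There is $c>0$ such that for all large $n$,*
$$\inf_{f_n}\ \sup_{f\in\mathcal F}\ \frac{\mathbf E\int|f_n-f|}{R_n^*(f)}\ge c\,(\log n)^{2/5}.$$

PROOF. Set
$$k=\lceil n^{1/4}\rceil,\qquad q=\Big\lfloor\Big(\frac{\log n}{100}\Big)^{1/5}\Big\rfloor,\qquad\delta=\frac1{2qk^2},\qquad\alpha=\frac{q^2}{\sqrt{n\delta}} .$$
Then $\alpha\to0$ and $kq\sqrt\delta=\sqrt{q/2}$. Cut $[0,1]$ into $k$ equal blocks, each block into $k$ equal slots, and each slot into $2q$ intervals of length $\delta$. Select one slot in each block. On the intervals of a selected slot, let $f$ equal $1+\alpha$ and $1-\alpha$ alternately. Let $f=1$ on the rest of $[0,1]$. For large $n$, all these densities are in $\mathcal F$.

We first bound the numerator. Select the slots independently and uniformly at random. If two of the densities differ in one block only, their L1 distance is $4q\delta\alpha$. The Kullback–Leibler divergence between the corresponding samples is at most $n$ times the chi-square divergence of the densities, hence at most
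$$8nq\delta\alpha^2=8q^5\le0.08\log n .$$
In each block, guess the slot for which the corresponding density is closest to $f_n$ in L1 on that block. By Fano's inequality, applied conditionally on the other selections, the guess is wrong with probability at least
$$1-\frac{0.08\log n+\log2}{\log k}\ge\frac12$$
for large $n$. A wrong guess forces an error of at least $2q\delta\alpha$ on the block. Hence one of our densities has
$$\mathbf E\int|f_n-f|\ge kq\delta\alpha=q^2\sqrt{q/(2n)} .\tag{12}$$

Next we bound $R_n^*(f)$ for each of these densities. Outside $[0,1]$, let $h(x)$ be the distance to $[0,1]$, which gives no error. For $x\in(0,1)$, put $e(x)=\min(x,1-x)$, and let $z(x)$ be the distance from $x$ to the nearest endpoint of an interval in a selected slot. Note that $z(x)\le1/k$. Apart from finitely many points, set
$$h(x)=\begin{cases}\min(e(x),z(x))&\text{if }z(x)\le q^2\delta,\\ e(x)&\text{otherwise.}\end{cases}$$
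The integral of the standard deviation of the estimate is at most
$$\frac C{\sqrt n}\int_0^1h^{-1/2}\le\frac C{\sqrt n}\big(1+kq\sqrt\delta\big)\le C\sqrt{q/n}.$$

In the first case, $\Delta(x,h(x))=0$. In the second, $x$ lies outside the selected slots, and the bias vanishes for $t\le\min(z(x),e(x))$. Let $z(x)<t\le e(x)$. As $K(1)=0$, the kernel is Lipschitz on the whole line. So each pair of adjacent intervals with opposite perturbations contributes at most $\alpha L\delta^2/t^2$ to the bias. The window meets at most $2tk+2$ blocks, each with $q$ such pairs. Therefore
$$\Delta(x,h(x))\le\alpha Lq\delta^2\Big(\frac{2k}{z(x)}+\frac2{z(x)^2}\Big)\le\frac{4\alpha Lq\delta^2}{z(x)^2},$$
and
$$\Delta(h)\le2k\int_{q^2\delta}^\infty\frac{4\alpha Lq\delta^2}{z^2}\,dz=8Lkq\sqrt{\delta/n}\le C\sqrt{q/n}.$$
Thus $R_n^*(f)\le C\sqrt{q/n}$. By (12), the ratio is at least $cq^2$. □

## 4. Extensions and consequences.

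Theorem 1 can be read as a bound on the ratio studied by Devroye and Lugosi (2000). For $A\ge1$, let $\mathcal H_A$ be the set of bandwidth functions with $\Delta(h)\le A\,R_n(h)$. It depends on $f$ and $n$. It contains every $h$, however irregular, for which the absolute bias at each $x$ is nondecreasing on $(0,h(x)]$. If $K(1)>0$, then for all $f$, $n$ and $A$,
$$\mathbf E\int|f_{n,H(x)}(x)-f(x)|\,dx\le C(1+A)\inf_{h\in\mathcal H_A}R_n(h).$$
So a bandwidth function can beat $H$ by a large factor only if smaller bandwidths have a bias much larger than its own error.

Their counterexamples illustrate this. Let $f$ be a nondecreasing convex density on $[0,1]$, bounded by $B$. Take $h(x)=\delta e(x)$ on $(0,1)$, with $e$ as above and $\delta\le1/2$. Then $\Delta(x,h(x))\le h(x)f''([x-h(x),x+h(x)])$, where $f''$ is a measure. Fubini's theorem and the bound $|f'|\le B/e$ give
$$\Delta(h)\le C\delta^2\int e(y)^2f''(dy)\le CB\delta^2 .$$
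The integrated standard deviation is at most $C\sqrt{B/(n\delta)}$. With $\delta=n^{-1/5}/2$, we get $R_n^*(f)\le CBn^{-2/5}$. Hence $H$ attains the order $n^{-2/5}$ of their minimax lower bound for this class.

The same authors suggested that a variable kernel estimate might have error $O(n^{-1/2})$ on piecewise linear densities. Let $f$ be affine on each of $k$ bounded intervals, with masses $p_i$, and zero elsewhere. Take $h(x)$ to be the distance to the nearest endpoint, so that $\Delta(h)=0$. On an interval of length $l_i$ we have $f\le2p_i/l_i$, and the standard deviation integrates to at most $C\sqrt{p_i/n}$. Therefore
$$\mathbf E\int|f_{n,H(x)}(x)-f(x)|\,dx\le C\sum_{i=1}^k\sqrt{p_i/n}\le C\sqrt{k/n},$$
without knowledge of $k$. Bounds of order $\sqrt{k/n}$ are known for estimates designed for such models (see Baraud, Halconruy and Maillard, 2022).

Finally, every standard kernel $\tilde K$, continuous or not, can be tuned to the ideal error of the uniform kernel. Indeed, $\tilde K$ is a mixture of uniform kernels of half-width at most one. Its bias at bandwidth $h$ is thus at most the quantity $\Delta(x,h)$ of the uniform kernel. Its mean absolute deviation is at most $C\min(y,\sqrt{y/(nh)})$ with $y=f(x)+\Delta(x,h)$. By Lemma 1, its expected L1 error is at most $C(R_n(h)+\Delta(h))$, both terms being computed for the uniform kernel. It now suffices to use (11) for $\tilde K$, with the pilot of the uniform kernel. Thus Theorem 2 reflects the strength of the benchmark for continuous kernels, and is no argument against using them.

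## 5. Remarks on the ideal error.

One might hope that a smaller change of benchmark would exclude the zero-bias bandwidths, for example by requiring a small bias over a fixed range of scales below $h$. It does not. For $0<\theta\le1$, define $R^*_{n,\theta}(f)$ like $R_n^*(f)$, but with the supremum in $\Delta(x,h)$ restricted to $\theta h\le t\le h$.

THEOREM 3. *Let $K$ be the uniform kernel. For every $\theta\in(0,1]$ there is $c(\theta)>0$ such that for all $n$,*
$$\inf_{f_n}\ \sup_f\ \frac{\mathbf E\int|f_n-f|}{R^*_{n,\theta}(f)}\ge c(\theta)\sqrt n .$$

PROOF. Put $B=4/\theta$. Cut $[-1,1]$ into $n$ equal intervals. On the two halves of each, let $u$ take the values $1$ and $3$, in either order. Let $u$ equal $0$, $1$, $5$ and $3$ when $|x|$ lies in $(1,2]$, $(2,B]$, $(B,2B]$ and $(2B,B^2]$ respectively, and let $u=0$ elsewhere. Then $f=u/(6B^2)$ is a density.

For $|x|\le1$, the average of $u$ over $[x-t,x+t]$ equals $1$ if $3\le t\le B-1$, and equals $3$ if $2B+1\le t\le B^2-1$. Take $h(x)=B-1$ or $h(x)=B^2-1$, according as $u(x)=1$ or $u(x)=3$. For $|x|>1$, let $h(x)$ be the distance from $|x|$ to $\{1,2,B,2B,B^2\}$. For almost every $x$, the bias vanishes on $[\theta h(x),h(x)]$. Integrating the standard deviation gives $R^*_{n,\theta}(f)\le C(\theta)/\sqrt n$.

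Now choose the $n$ orders independently and uniformly at random. Each of the $n$ intervals has mass $2/(3B^2n)$, and so contains no observation with probability at least $1/2$. On that event its order is independent of the data, and the expected error on the interval is at least $1/(3B^2n)$. Hence $\mathbf E\int|f_n-f|\ge1/(6B^2)$ for some choice of the orders. □

Several questions remain. The constant in Theorem 1 is not explicit, because Lemma 2 is proved by compactness, and we have no efficient algorithm for the pilot. The theorem matches the ideal error, but it does not say that $H(x)$ is close to an ideal bandwidth. We do not know the exact order of the ratio in Theorem 2. The proof of Theorem 1 uses quantiles and the positivity of $K$, and does not cover higher dimensions or kernels of higher order.

## 6. References

Y. Baraud, "Tests and estimation strategies associated to some loss functions," *Probability Theory and Related Fields*, vol. 180, pp. 799–846, 2021.

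Y. Baraud, H. Halconruy, and G. Maillard, "Robust density estimation with the L1-loss. Applications to the estimation of a density on the line satisfying a shape constraint," arXiv:2205.10524, 2022.

L. Birgé and P. Massart, "An adaptive compression algorithm in Besov spaces," *Constructive Approximation*, vol. 16, pp. 1–36, 2000.

L. D. Brown and M. G. Low, "A constrained risk inequality with applications to nonparametric functional estimation," *Annals of Statistics*, vol. 24, pp. 2524–2535, 1996.

T. T. Cai and M. G. Low, "Nonparametric estimation over shrinking neighborhoods: superefficiency and adaptation," *Annals of Statistics*, vol. 33, pp. 184–213, 2005.

L. Devroye and G. Lugosi, "A universally acceptable smoothing factor for kernel density estimation," *Annals of Statistics*, vol. 24, pp. 2499–2512, 1996.

L. Devroye and G. Lugosi, "Non-asymptotic universal smoothing factors, kernel complexity and Yatracos classes," *Annals of Statistics*, vol. 25, pp. 2626–2637, 1997.

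L. Devroye and G. Lugosi, "Variable kernel estimates: on the impossibility of tuning the parameters," in: *High Dimensional Probability II*, pp. 405–424, Birkhäuser, Boston, 2000.

L. Devroye and G. Lugosi, *Combinatorial Methods in Density Estimation*, Springer-Verlag, New York, 2001.

L. Devroye, G. Lugosi, and F. Udina, "Inequalities for a new data-based method for selecting nonparametric density estimates," Technical Report, Universitat Pompeu Fabra, Barcelona, 1998.

D. L. Donoho and I. M. Johnstone, "Ideal spatial adaptation by wavelet shrinkage," *Biometrika*, vol. 81, pp. 425–455, 1994.

C. Duval and É. Schmisser, "Adaptation to inhomogeneous smoothness for densities with irregularities," arXiv:2407.10673, 2024.

F. Gach, R. Nickl, and V. Spokoiny, "Spatially adaptive density estimation by localised Haar projections," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, vol. 49, pp. 900–914, 2013.

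A. Goldenshluger and O. Lepski, "On adaptive minimax density estimation on $R^d$," *Probability Theory and Related Fields*, vol. 159, pp. 479–543, 2014.

P. Hall, G. Kerkyacharian, and D. Picard, "Block threshold rules for curve estimation using kernel and wavelet methods," *Annals of Statistics*, vol. 26, pp. 922–942, 1998.

O. V. Lepski, "On a problem of adaptive estimation in Gaussian white noise," *Theory of Probability and its Applications*, vol. 35, pp. 454–466, 1990.

O. V. Lepski, "Adaptive estimation over anisotropic functional classes via oracle approach," *Annals of Statistics*, vol. 43, pp. 1178–1242, 2015.

O. V. Lepski, E. Mammen, and V. G. Spokoiny, "Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors," *Annals of Statistics*, vol. 25, pp. 929–947, 1997.

J. Marcinkiewicz and A. Zygmund, "On the differentiability of functions and summability of trigonometrical series," *Fundamenta Mathematicae*, vol. 26, pp. 1–43, 1936.

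M. Rosenblatt, "Remarks on some nonparametric estimates of a density function," *Annals of Mathematical Statistics*, vol. 27, pp. 832–837, 1956.

S. R. Sain and D. W. Scott, "Zero-bias locally adaptive density estimators," *Scandinavian Journal of Statistics*, vol. 29, pp. 441–460, 2002.

Y. G. Yatracos, "Rates of convergence of minimum distance estimators and Kolmogorov's entropy," *Annals of Statistics*, vol. 13, pp. 768–774, 1985.
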